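\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,natbib}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Centralized Group Equitability and Envy-Freeness up to One Item:\\ A Short Proof for Common Rankings and Binary Allocators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible items to agents who belong to fixed groups, where the agents and a centralized allocator have nonnegative additive valuations. The agents ask for \emph{envy-freeness up to one item} (EF1). The allocator asks that the groups receive nearly equal value per member, a condition called \emph{centralized group equitability up to one item} (CGEQ1). Wang, Li, Wei, Chan, and Li showed, by three separate algorithms, that both conditions can be met in polynomial time when the agents are identical, when the agents and the allocator rank the items alike, and when the allocator's valuation is binary. We give a short, self-contained proof of all three results. Group fairness comes from a single rule: while CGEQ1 fails, a poorest group swaps one item with a group that has too much. The proof also gives more, since it covers agents with a common ranking and an \emph{arbitrary} additive allocator. Finally, we observe that for a binary allocator every CGEQ1 allocation attains the centralized group maximin share.
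\end{abstract}

\section{Introduction}

When items cannot be split, some envy among their recipients may be unavoidable. The usual response is to ask for envy-freeness up to one item (EF1) \citep{lipton2004,budish2011}, which round-robin achieves for additive valuations \citep{caragiannis2019}. Often, however, the recipients are not the only party with a stake in the outcome. A hospital that distributes equipment among its doctors, for example, may also want its spending on each ward to match the size of that ward.

\medskip
\noindent\textbf{A Centralized Allocator.}
\citet{bu2023} added an allocator with her own preferences to the standard model. \citet{wang2026} then considered an allocator who compares predefined groups by the value they receive per member, and named the resulting requirement centralized group equitability up to one item (CGEQ1). Their main result is that an EF1+CGEQ1 allocation can be computed in polynomial time for three classes of additive valuations: identical agents, a ranking shared by the agents and the allocator, and a binary allocator.

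The first class takes the most work. Their proof constructs, by induction, a partition that is EF1 for two valuations at once. It assigns the bundles by a weighted picking sequence, derives a quota inequality for that sequence, and compares two groups by matching duplicated bundles. The second class has its own algorithm, whose analysis appeals to the weighted EF1 theorem of \citet{chakraborty2021}. The third has another algorithm and another induction.

\medskip
\noindent\textbf{Our Approach: Repair by Swaps.}
If the agents share a ranking, cut it into blocks with as many items as there are agents. \emph{Every} allocation that gives each agent one item per block is EF1. The allocator may therefore swap items within a block as she pleases, and only her own valuation remains to be considered. We show that the obvious swaps lead quickly to CGEQ1.

\begin{table}[tb]
\centering
\begin{tabular}{llll}
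\toprule
Agents & Allocator & \citet{wang2026} & This paper\\
\midrule
Identical & Arbitrary & Theorem 1 & Theorem \ref{thm:ranking}\\
Common ranking & The same ranking & Theorem 2 & Theorem \ref{thm:ranking}\\
Common ranking & Arbitrary & Not covered & Theorem \ref{thm:ranking}\\
Arbitrary & Binary & Theorem 3 & Theorem \ref{thm:binary}\\
\bottomrule
\end{tabular}
\caption{Classes of nonnegative additive valuations for which an EF1+CGEQ1 allocation is computable in polynomial time.}
\label{tab:results}
\end{table}

\subsection{Our Contribution}

All our results concern nonnegative additive valuations and allow any number of groups of any sizes. Table~\ref{tab:results} compares them with the earlier ones.

\begin{itemize}
\item For agents with a common ranking and an arbitrary allocator, the \textbf{Block Swap Algorithm} finds an EF1+CGEQ1 allocation of $m$ items to $n$ agents after at most $nm$ swaps (Theorem~\ref{thm:ranking}). This contains Theorems 1 and 2 of \citet{wang2026}. The analysis rests on three one-line inequalities about a single swap. It needs no partition that is EF1 for two valuations, no weighted picking sequence, no duplication of bundles, and no outside result.
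\item For arbitrary agents and a binary allocator, the same algorithm decides how many valuable items each agent should receive. Two round-robin passes then give their Theorem 3 (our Theorem~\ref{thm:binary}). The two passes are theirs; what we remove is the separate argument for CGEQ1.
\item For a binary allocator, CGEQ1 implies the \textbf{centralized group maximin share} guarantee (Theorem~\ref{thm:mms}). Their Theorem 4 thus follows without a further algorithm.
\end{itemize}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:ranking}, \ref{sec:binary}, and~\ref{sec:mms} prove the three results in turn, and Section~\ref{sec:conclusion} states what is left open.

\subsection{Related Work}

General background can be found in \citet{amanatidis2023}. The closest work is \citet{wang2026}, and we know of no earlier proof of its three results other than the one given there. The sources of our ingredients are as follows.

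\medskip
\noindent\textbf{Fairness under a Second Valuation.}
When all groups are singletons, CGEQ1 is EF1 under the allocator's valuation. \citet{bu2023} settled this case for all additive agents. In the same case, \citet[Theorem 3]{barman2024} used perfect matchings to obtain a stronger, ordinal guarantee for agents with a common ranking. Cutting a ranking into blocks is a standard device, and our Lemma~\ref{lem:blocks} is contained in their Lemma 1.

\medskip
\noindent\textbf{Fairness by Exchanges.}
Swapping items between a poor bundle and a rich one is an established way to reach EF1 under identical valuations. \citet{biswas2018} did so under matroid constraints, and our Lemma~\ref{lem:swaps} adapts this idea to groups of unequal sizes. \citet{yuen2024} studied when exchanges can make a given allocation EF1. \citet{chandramouleeswaran2024} restored EF1 among identical agents by transfers to a poorest agent that create no new violation, and our termination argument uses an invariant of the same kind. Running round-robin twice in opposite orders also appears in the work of \citet{aziz2022} on goods and chores.

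\medskip
\noindent\textbf{Fairness for Individuals and Groups.}
\citet{scarlett2023}, \citet{deligkas2026}, and \citet{lucet2026} also seek fairness on several levels at once. In their models a group's value is derived from the valuations of its members, whereas here it is set by an independent allocator.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of \citet{wang2026}.

\subsection{Notations}

An instance consists of a set $\mathcal O$ of $m$ items, a set $\mathcal N=\{1,\dots,n\}$ of agents, a partition of $\mathcal N$ into nonempty groups $G_1,\dots,G_k$, and additive valuations $v_1,\dots,v_n,u\colon 2^{\mathcal O}\to\mathbb R_{\ge0}$. Here $v_i$ belongs to agent $i$ and $u$ to the allocator. An allocation $\mathcal A=(A_1,\dots,A_n)$ partitions $\mathcal O$ into possibly empty bundles, and $B_p=\bigcup_{i\in G_p}A_i$ denotes the items held by $G_p$. For a valuation $f$, put
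\[
f^-(S)=f(S)-\max_{o\in S}f(o),\qquad f^-(\emptyset)=0 .
\]
Adding or deleting an item of value zero changes neither $f(S)$ nor $f^-(S)$.

The agents have a \emph{common ranking} if the items can be listed so that $v_i(o_1)\ge\dots\ge v_i(o_m)$ for every $i$. This places no condition on $u$. The allocator is \emph{binary} if $u(o)\in\{0,1\}$ for every item $o$.

\subsection{Fairness Notions}

Given an allocation, define
\[
a_p=\frac{u(B_p)}{|G_p|},\qquad d_p=\frac{u^-(B_p)}{|G_p|},\qquad \lambda=\min_p a_p .
\]
Thus $a_p$ is the average value held in $G_p$, and $d_p$ is that average after the group's best item is dropped. As usual, a comparison with an empty bundle counts as fair in the next two definitions.

\begin{definition}[Envy-Freeness up to One Item]
An allocation is EF1 if $v_i(A_i)\ge v_i^-(A_j)$ for all agents $i,j$.
\end{definition}

\begin{definition}[Centralized Group Equitability up to One Item]
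An allocation is CGEQ1 if $a_p\ge d_q$ for all groups $G_p,G_q$.
\end{definition}

Call $G_p$ \emph{poorest} if $a_p=\lambda$, and \emph{overserved} if $d_p>\lambda$. An allocation is CGEQ1 exactly when no group is overserved. Since $d_p\le a_p$, a poorest group is never overserved.

\section{Identical and Ordered Valuations}
\label{sec:ranking}

In both the identical and the ordered setting the agents have a common ranking, and this is all we assume in this section. Algorithm~\ref{alg:swap} keeps one item from each block of that ranking in every bundle. Subject to this, it repeatedly lets a poorest group trade up at the expense of an overserved one. All choices, including ties, may be resolved arbitrarily.

\begin{theorem}
\label{thm:ranking}
If the agents have a common ranking, then for every additive allocator valuation $u\ge 0$, Algorithm~\ref{alg:swap} computes an EF1+CGEQ1 allocation in polynomial time.
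\end{theorem}

\begin{algorithm}[htb]
\caption{Block Swap}
\label{alg:swap}
\KwIn{An instance in which the agents have a common ranking}
\KwOut{An allocation that is EF1 and CGEQ1}
List the items from best to worst in the common ranking\;
Append fewer than $n$ dummy items, worth zero to the agents and the allocator, so that the list splits into consecutive blocks of exactly $n$ items\;
Give each agent one item from each block\;
\While{some group $G_q$ is overserved}{
Let $G_p$ be a poorest group\;
Find $j\in G_q$, $i\in G_p$, and items $o\in A_j$, $o'\in A_i$ in the same block with $u(o)>u(o')$\;
Give $o$ to $i$ and $o'$ to $j$\;
}
\Return{the allocation without the dummy items}
\end{algorithm}

Lemma~\ref{lem:blocks} takes care of the agents, and Lemma~\ref{lem:swaps} of the allocator.

\begin{lemma}
\label{lem:blocks}
Every allocation that gives each agent one item from each block is EF1.
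\end{lemma}

\begin{proof}
Agent $i$ values her item from block $t$ at least as much as agent $j$'s item from block $t+1$. Summing over $t$ gives $v_i(A_i)\ge v_i(A_j\setminus\{o\})$, where $o$ is $j$'s item from the first block.
\end{proof}

\begin{lemma}
\label{lem:swaps}
The swap required in each iteration of Algorithm~\ref{alg:swap} exists, and there are at most $nm$ iterations.
\end{lemma}

\begin{proof}
\emph{A swap exists.} We have $a_q\ge d_q>\lambda=a_p$. Let $j$ maximize $u(A_j)$ in $G_q$, and let $i$ minimize $u(A_i)$ in $G_p$. Then $u(A_j)\ge a_q>a_p\ge u(A_i)$. Both agents hold one item per block, so in some block $j$'s item has larger $u$-value than $i$'s.

\smallskip
\emph{No group becomes overserved.} Let $a'_r$ and $d'_r$ denote the values after a swap. The group $G_p$ gains value and now holds $o$, while $G_q$ loses at most $u(o)$. Hence
\[
a'_p>a_p=\lambda,\qquad
a'_q\ge a_q-\frac{u(o)}{|G_q|}\ge d_q>\lambda,\qquad
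d'_p\le a'_p-\frac{u(o)}{|G_p|}\le a_p=\lambda .
\]
The other groups are untouched. By the first two inequalities, the minimum average does not decrease, so no untouched group becomes overserved. By the third, neither does $G_p$.

\smallskip
\emph{Counting the swaps.} Label each iteration by its pair $(j,o)$. The group of $j$ is overserved in this iteration. It was therefore overserved in all earlier ones, and has never been poorest. So every earlier swap involving $j$ replaced one of her items by an item of the same block with strictly smaller $u$-value. In particular, she has never recovered an item that she gave away, and this is the first time she gives away $o$. The labels are thus distinct. Since $u(o)>0$, the item $o$ is not a dummy, and there are at most $nm$ labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
By Lemma~\ref{lem:swaps} the loop ends, and then no group is overserved. Each agent still has one item per block, so the allocation is also EF1 by Lemma~\ref{lem:blocks}. Deleting the dummies affects neither property.

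If the ranking is not given, sort the items by $\sum_i v_i(o)$. This is valid because, of any two items, one is weakly preferred by all agents. Each of the at most $nm$ iterations takes $O(m+n)$ arithmetic operations when $i$ and $j$ are chosen as in the proof of Lemma~\ref{lem:swaps}. The running time is therefore polynomial.
\end{proof}

\section{Binary Allocator Valuations}
\label{sec:binary}

Now let the agents be arbitrary and the allocator binary. She cares only about how many items of value $1$ each agent receives, and Theorem~\ref{thm:ranking} supplies suitable numbers. The agents can then choose the items themselves, in the two passes used by \citet{wang2026}. In a \emph{round-robin pass} over a set of items, the agents take turns in a fixed, repeating order. Each takes a favorite remaining item of the set, until none is left.

\begin{theorem}
\label{thm:binary}
If the allocator is binary, then for all additive agent valuations $v_1,\dots,v_n\ge0$, Algorithm~\ref{alg:binary} computes an EF1+CGEQ1 allocation in polynomial time.
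\end{theorem}

\begin{algorithm}[htb]
\caption{Count and Pick}
\label{alg:binary}
\KwIn{An instance with a binary allocator}
\KwOut{An allocation that is EF1 and CGEQ1}
Run Algorithm~\ref{alg:swap} with every $v_i$ replaced by $u$, and call the result $\mathcal A^*$\;
Renumber the agents so that $u(A^*_1)\ge\dots\ge u(A^*_n)$\;
Starting from empty bundles and using the true valuations, allocate $\{o:u(o)=1\}$ by a round-robin pass in the order $1,\dots,n$\;
Allocate $\{o:u(o)=0\}$ by a round-robin pass in the order $n,\dots,1$\;
\Return{the resulting allocation $\mathcal A$}
\end{algorithm}

\begin{proof}
By Theorem~\ref{thm:ranking}, the allocation $\mathcal A^*$ is found in polynomial time, is CGEQ1, and is EF1 with respect to $u$. The two passes also take polynomial time.

\smallskip
\emph{CGEQ1.} Write $u(\mathcal O)=sn+r$ with integers $s\ge 0$ and $0\le r<n$. By EF1, the integers $u(A^*_i)$ differ by at most one, so the first $r$ equal $s+1$ and the rest equal $s$. These are exactly the numbers of items picked in the first pass. Hence $u(A_i)=u(A_i^*)$ for every $i$. For binary $u$ we have $u^-(S)=\max\{u(S)-1,0\}$, so $\mathcal A$ and $\mathcal A^*$ have the same values $a_p$ and $d_p$. Thus $\mathcal A$ is CGEQ1.

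\smallskip
\emph{EF1.} Fix agents $i\ne j$. In one pass $i$ precedes $j$, and she values her $t$-th pick at least as much as $j$'s $t$-th pick. In the other pass she values her $t$-th pick at least as much as $j$'s $(t+1)$-th pick. In each comparison her pick comes earlier, so it exists whenever $j$'s does. These comparisons use distinct items of $A_i$ and cover all but at most one item of $A_j$. Summing them gives $v_i(A_i)\ge v_i^-(A_j)$.
\end{proof}

\section{Centralized Group Maximin Share}
\label{sec:mms}

\citet{wang2026} also consider an allocator who wants the poorest group to be as well off as possible.

\begin{definition}[Centralized Group Maximin Share]
An allocation is CGMMS if it maximizes $\min_p a_p$ over all allocations.
\end{definition}

Their Theorem 4 computes an EF1+CGMMS allocation for a binary allocator by enumerating candidates for the optimum. The next observation makes the enumeration unnecessary. It is the familiar max-min property of Adams's apportionment method \citep{balinski2001}, stated in the present terms.

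\begin{theorem}
\label{thm:mms}
If the allocator is binary, then every CGEQ1 allocation is CGMMS. In particular, the output of Algorithm~\ref{alg:binary} is simultaneously EF1, CGEQ1, and CGMMS.
\end{theorem}

\begin{proof}
Take a CGEQ1 allocation with group bundles $B_p$ and minimum average $\lambda$. Suppose that another allocation, with group bundles $B'_p$, has a larger minimum average. Then for every $p$,
\[
u(B'_p)>\lambda|G_p|\ge u^-(B_p)\ge u(B_p)-1 ,
\]
so $u(B'_p)\ge u(B_p)$ by integrality. This is strict for a poorest group, where $\lambda|G_p|=u(B_p)$. Summing over $p$ gives $u(\mathcal O)>u(\mathcal O)$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One swap argument supplies the group fairness in all three EF1+CGEQ1 theorems of \citet{wang2026}. It also shows that, in the ordered setting, the allocator need not share the agents' ranking.

We do not settle their question of whether EF1+CGEQ1 allocations exist for all additive valuations. Lemma~\ref{lem:swaps} never uses the agents' valuations and holds for any partition into blocks of size $n$. Without a common ranking, however, a swap within a block may destroy EF1. Extending the method would require another family of EF1 allocations in which a poorest group can always trade up.

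\end{document}
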